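\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage[mathscr]{eucal}
\usepackage{enumerate}
\usepackage{geometry}

\newcommand{\br}{\mathbb{R}}
\newcommand{\bz}{\mathbb{Z}}
\newcommand{\bt}{\mathbb{T}^2}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\fI}{\mathbf{I}}
\newcommand{\fII}{\mathbf{II}}
\newcommand{\fW}{\mathbf{W}}
\newcommand{\spr}[2]{\left\langle #1; #2 \right\rangle}
\newcommand{\ve}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\ax}{ax}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\newcommand{\pf}{\par\noindent{\bf Proof:}\;}
\newcommand{\epf}{$\qquad \Box$\par\medskip}

\newtheorem{define}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
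\numberwithin{equation}{section}

\title{Making a Compact Smooth Tunnel Regular by a Small Relief of Its Wall: the Sharp Trade-Off between Clearance and Transversality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matveev and Savkin call a tunnel regular if the direction of least curvature of its wall is everywhere defined and transversal to the meridians. We show that every compact $C^\infty$ tunnel becomes regular after an arbitrarily $C^1$-small normal displacement of its wall. The displacement carries the meridians along, keeps the curvature bounded, and preserves any given clearance $d$ of the tunnel, i.e., the radius of a ball that rolls freely inside. If the normal curvature $k_\tau$ along the meridian is somewhere less than the normal curvature $k_\nu$ across it, the supremum of the transversality angles attainable in this way equals the minimum of $\arctan\sqrt{(1-dk_\nu)/(1-dk_\tau)}$ over the wall. For $d=0$, this is $45^\circ$.
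\end{abstract}

\section{Introduction}
We consider a mobile robot that travels through a tunnel and sees only a small patch of the wall. Flying and underwater vehicles in pipes, mines, and caves are often in this position. Such a robot has to infer the way forward from the local shape of the wall. Matveev and Savkin \cite{MS} singled out the {\it regular} tunnels, in which the direction of least curvature is transversal to the cross-sections, called meridians. They showed that this direction can be estimated from range data with any accuracy; a control law for tunnel navigation is given in \cite{MMS}.
\par
Two quantities govern this approach. The first is the angle $\vartheta$ between the direction of least curvature and the meridian, which is the error that the estimator may commit. The second is the clearance $d$, the distance from the wall up to which the nearest point of the wall is unique and well behaved. Regularity means that $\vartheta>0$ everywhere, and a single umbilic point destroys it. Even a round pipe with a sufficiently pronounced bulge is not regular.
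\par
This paper asks whether the defect can be repaired by a fine relief of the wall, and how large an angle can be obtained at a given clearance. We prove that every compact smooth tunnel can be repaired while keeping any clearance that it has. We also find an explicit function $\Theta_d$ on the wall such that any continuous requirement on the angle below $\Theta_d$ can be met, whereas no requirement that exceeds $\Theta_d$ at a non-umbilic point can be met by arbitrarily small reliefs. Without a demand on clearance, the answer reads as follows. An angle below $45^\circ$ can be raised to almost $45^\circ$ but not beyond $45^\circ$, and an angle above $45^\circ$ cannot be raised by a fixed amount.
\par
In \cite{MS}, regularity is a hypothesis, and Lemma~5.4 there bounds $\vartheta$ from below under this hypothesis. Special tunnels with $\vartheta\equiv\pi/2$ are provided by the canal surfaces of \cite{GLS}. Ghomi and Kossowski \cite{GK} showed that the principal directions of a compact surface with boundary can be given any homotopy type by an isotopy. Their theorem does not address the position of these directions under small displacements. The closest work known to us is the recent counterexample to the smooth Carath\'eodory conjecture, announced by Alp\"oge with credit to J.-P.~Smith and simplified by Ando and Umehara; see \cite{AU}. It rests on a doubly periodic function $F$ such that $F_{xx}<F_{yy}$ wherever $F_{xy}=0$ \cite[proof of Lemma~1.1]{AU}. This is the linearized regularity condition for a flat wall. On a curved wall, however, such a pattern works by dominating the curvature already present. It then creates large curvatures of both signs and so spoils the clearance.
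\par
We use another mechanism. First, corrugations in the spirit of Nash \cite{Nash} concentrate the unwanted part of the curvature on a net of sharp creases. Then an anisotropic Moreau envelope \cite{Moreau} rounds the creases in such a way that strips of different directions touch at finitely many points only. These points are removed by logarithmic cut-offs, a device familiar from the local flexibility lemma \cite{Gromov,BH}. The upper bound on the angle holds because the sign of a mixed second derivative survives passage to the limit. Chon\'e and Le~Meur \cite{CL} used the same principle for convex finite elements.
\par
Sections~\ref{sec.tun} and \ref{sec.ass} describe the objects and the assumptions, and Section~\ref{sec.main} states the results. Section~\ref{sec.tech} collects auxiliary facts. The two theorems are proved in Sections~\ref{sec.pr1} and \ref{sec.pr2}.
\par
Our notation mostly agrees with that of \cite{MS}:
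\begin{itemize}
\item $\spr{\cdot}{\cdot}$, $\times$, $\|\cdot\|$, inner product, cross product, and Euclidean norm;
\item $N$, unit normal to the wall $S$ pointing into the tunnel;
\item $\mathbf{Pr}$, orthogonal projection onto the tangent plane;
\item $\mathscr{S}V=-D_VN$, shape operator;
\item $\fI[V;V']=\spr{V}{V'}$ and $\fII[V;V']=\spr{\mathscr{S}V}{V'}$, fundamental forms;
\item $\varkappa_-\leq\varkappa_+$, principal curvatures; a point is {\it umbilic} if they are equal;
\item $E_-$, unit principal vector for $\varkappa_-$ at a non-umbilic point;
\item $\vec\tau$, unit vector field tangent to the meridians, and $\vec\nu:=N\times\vec\tau$;
\item $\vec e(\varphi):=\vec\tau\cos\varphi+\vec\nu\sin\varphi$;
\item $k_\tau:=\fII[\vec\tau;\vec\tau]$ and $k_\nu:=\fII[\vec\nu;\vec\nu]$, normal curvatures along and across the meridian;
\item $\bt:=\br^2/\bz^2$, flat torus; $f''$, Hessian matrix of a function $f$ on $\bt$ or $\br^2$.
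\end{itemize}

\section{Tunnels and reliefs}
\label{sec.tun}
We adopt the definitions from \cite[Sec.~2]{MS}, restricted to compact and infinitely smooth surfaces. Below, ``smooth'' means $C^\infty$. Let $\boldsymbol{B}$ be a circle or a compact interval.
\begin{define}
A {\em tunnel} is a compact smooth embedded surface $S\subset\br^3$ with a smooth surjective submersion $B:S\to\boldsymbol{B}$ such that $\partial S=B^{-1}(\partial\boldsymbol{B})$ and all fibres of $B$ are simple closed curves. These fibres are the {\em meridians}.
\end{define}
A tunnel is a circle bundle over $\boldsymbol{B}$, and the Klein bottle does not embed in $\br^3$. So $S$ is a torus or an annulus. We fix a parametrization $X$ of $S$ by $\bt$ or by $[0,1/2]\times\br/\bz\subset\bt$, and identify $S$ with the parameter domain when convenient. Symmetric bilinear forms on the tangent planes then become symmetric $2\times2$ matrices.
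\begin{define}
A tunnel is {\em regular} if $k_\tau>\varkappa_-$ everywhere. Its {\em transversality angle} $\vartheta(\bs)\in[0,\pi/2]$ is the angle between the lines spanned by $E_-(\bs)$ and $\vec\tau(\bs)$. At umbilic points, $\vartheta:=0$.
\end{define}
By Euler's formula,
\begin{equation}
\label{euler}
k_\tau-\varkappa_-=(\varkappa_+-\varkappa_-)\sin^2\vartheta,\qquad k_\nu-k_\tau=(\varkappa_+-\varkappa_-)\cos2\vartheta .
\end{equation}
Thus the tunnel is regular if and only if $\vartheta>0$ everywhere.
\par
We fix $\ve_S>0$ such that $(\bs,t)\mapsto\bs+tN(\bs)$ embeds $S\times(-\ve_S,\ve_S)$ in $\br^3$.
\begin{define}
A {\em relief} is a smooth function $u:S\to(-\ve_S,\ve_S)$. It produces the tunnel $S_u$ parametrized by $X_u:=X+uN$. The meridians of $S_u$ are the images of those of $S$, and its unit normal $N_u$ is chosen so that $\spr{N_u}{N}>0$.
\end{define}
All objects related to $S_u$ are pulled back to $S$ by $X_u$. For a sequence of reliefs $u_n$, they are marked by the index $n$: $S_n$, $X_n$, $N_n$, $\fII_n$, $\vartheta_n$, $\varkappa_{\pm,n}$, and so on.

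\section{Assumptions on clearance and the required angle}
\label{sec.ass}
\begin{define}
A tunnel {\em has clearance} $d\geq0$ if $d\varkappa_+<1$ everywhere and
\begin{equation}
\label{clear}
\|\bs'-\bs\|^2>2d\spr{\bs'-\bs}{N(\bs)}\qquad\forall\bs,\bs'\in S,\ \bs\neq\bs'.
\end{equation}
\end{define}
Inequality \eqref{clear} says that the closed ball of radius $d$ centered at $\bs+dN(\bs)$ meets $S$ only at $\bs$. Clearance $d$ implies any smaller one, and for $d>0$ it implies Assumption~3.2 of \cite{MS} with $d_+=d$. Clearance $0$ is no restriction. By compactness, every tunnel has some positive clearance.
\begin{assumption}
\label{ass.d}
The tunnel $S$ has a given clearance $d\geq0$.
\end{assumption}
The angle that we wish to achieve may vary along the wall.
\begin{assumption}
\label{ass.t}
The required angle is a continuous function $\theta:S\to[0,\pi/2)$.
\end{assumption}
The initial tunnel is not assumed to be regular, and its set of umbilic points is arbitrary.

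\section{The best attainable angle}
\label{sec.main}
Under Assumption~\ref{ass.d}, both $1-dk_\tau$ and $1-dk_\nu$ are positive. We put
\begin{equation}
\label{Theta}
\Theta_d(\bs):=
\begin{cases}
\arctan\sqrt{\dfrac{1-dk_\nu(\bs)}{1-dk_\tau(\bs)}}&\text{if }k_\tau(\bs)\leq k_\nu(\bs),\\[3mm]
\vartheta(\bs)&\text{if }k_\tau(\bs)>k_\nu(\bs).
\end{cases}
\end{equation}
The first value does not exceed $\pi/4$, and the second exceeds $\pi/4$ by \eqref{euler}. The function $\Theta_d$ is separated from zero, equals $\pi/4$ at umbilic points, and is continuous away from them.
\begin{theorem}
\label{th.1}
Let Assumptions~{\rm\ref{ass.d}} and {\rm\ref{ass.t}} hold, and let $\theta<\Theta_d$ everywhere on $S$. Let $U\subset S$ be an open neighborhood of the set $Z:=\{\bs:\vartheta(\bs)\leq\theta(\bs)\}$. Then there exist reliefs $u_n$ and a constant $c_0>0$ such that
\begin{enumerate}[{\bf i)}]
\item $u_n=0$ outside $U$, $\|u_n\|_{C^1}\to0$, and $\sup_n\|u_n\|_{C^2}<\infty$;
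\item every $S_n$ is a regular tunnel with clearance $d$;
\item $\vartheta_n\geq\theta+c_0$, $\;\varkappa_{+,n}-\varkappa_{-,n}\geq c_0$, and $1-d\varkappa_{+,n}\geq c_0$ everywhere and for all $n$.
\end{enumerate}
\end{theorem}
The bound $\Theta_d$ cannot be improved, even by reliefs with unbounded second derivatives.
\begin{theorem}
\label{th.2}
Let Assumptions~{\rm\ref{ass.d}} and {\rm\ref{ass.t}} hold. Let $u_n$ be reliefs such that $S_n$ has clearance $d$ and $\vartheta_n\geq\theta$ on $S$. Suppose that $u_n\to0$ uniformly if $d>0$, and in $C^1$ if $d=0$. Then $\theta\leq\Theta_d$ at every non-umbilic point of $S$.
\end{theorem}
To express these facts by one number, we introduce the {\it best attainable angle}
$$
\vartheta^\ast_d(S):=\lim_{\ve\to0+}\sup\Big\{\inf_S\vartheta_u:\ \|u\|_{C^1}<\ve,\ S_u\text{ has clearance }d\Big\}.
$$
\begin{corr}
\label{cor.main}
Under Assumption~{\rm\ref{ass.d}}, $\vartheta^\ast_d(S)\geq\inf_S\Theta_d>0$. Equality $\vartheta^\ast_d(S)=\inf_S\Theta_d$ holds if $S$ has no umbilic points or if $k_\tau<k_\nu$ at some point. In the latter case,
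\begin{equation}
\label{formula}
\vartheta^\ast_d(S)=\min_S\,\arctan\sqrt{\frac{1-dk_\nu}{1-dk_\tau}},\qquad\text{in particular,}\quad\vartheta^\ast_0(S)=\frac{\pi}{4}.
\end{equation}
\end{corr}
\pf
The two theorems with constant $\theta$ place $\vartheta^\ast_d(S)$ between the infimum of $\Theta_d$ over $S$ and its infimum over the non-umbilic points. A point with $k_\tau<k_\nu$ is non-umbilic and $\Theta_d\leq\pi/4$ there. If it exists, the two infima agree. The points with $k_\tau>k_\nu$ then affect neither them nor the minimum in \eqref{formula}.
\epf
With $d>0$ and $\theta\equiv0$, Theorem~\ref{th.1} shows that the tunnels to which the direction estimator of \cite[Prop.~4.1]{MS} applies with $d_+=d$ are $C^1$-dense among all tunnels with clearance $d$. By i), iii), and \eqref{euler}, the gaps $\Delta_\tau,\Delta_\varkappa$ of \cite{MS} and the curvature bound are uniform in $n$. Third derivatives are not controlled, so we claim no uniformity for the aperture of the sensor or the turning rate of the robot.
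\par
As an example, let $S$ be obtained by revolving the graph of $r(z)=3+\cos z$, $|z|\leq\pi$, about the $z$-axis, with $B=z$. With $\ell:=\sqrt{1+r'^2}$, we have $k_\tau=1/(r\ell)$ and $k_\nu=-r''/\ell^3$. The difference $k_\nu-k_\tau$ changes its sign, so $S$ has umbilic circles and is not regular. Since $r\geq2$ and the curvature of the graph does not exceed $1$ in absolute value, $S$ has any clearance $d<1$. Since $k_\nu\leq1/\ell$ and $k_\tau\geq1/(4\ell)$, the minimum in \eqref{formula} is attained at $z=0$:
$$
\vartheta^\ast_d(S)=\arctan\sqrt{\frac{4-4d}{4-d}} .
$$
This is $45^\circ$ for $d=0$, about $37^\circ$ for $d=1/2$, and tends to $0$ as $d\to1$. A regular tunnel of revolution has $\vartheta\equiv\pi/2$. Hence any sufficiently $C^1$-small regularizing relief breaks the rotational symmetry.
\par
Umbilic points have to be excluded from Theorem~\ref{th.2}. Indeed, the profile $r^2=1-z^2+z^4+\ve z^2$ gives $k_\tau-k_\nu=(6z^2+\ve)/(r\ell^3)$. So a tunnel with an umbilic circle ($\ve=0$) is a smooth limit of tunnels with $\vartheta\equiv\pi/2$. The only case in which Corollary~\ref{cor.main} does not determine $\vartheta_d^\ast(S)$ is this borderline one, where umbilic points exist but $k_\tau\geq k_\nu$ everywhere. There it gives $\vartheta_d^\ast(S)\geq\pi/4$.
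\par
The proofs use the meridians only through their tangent lines. So both theorems hold for any smooth line field on an embedded torus or compact annulus.

\section{Properties of forms and reliefs}
\label{sec.tech}
We start with symmetric forms on one tangent plane of $S$. Let $R_\varphi[V;V']:=\spr{\vec e(\varphi)}{V}\spr{\vec e(\varphi)}{V'}$. A form $Q$ that is not a multiple of $\fI$ has a unique representation
$$
Q=\lambda\fI+\mu R_\varphi,\qquad\lambda\in\br,\quad\mu>0,\quad\varphi\in[0,\pi).
$$
We call $\ax Q:=\varphi$ the {\it axis} of $Q$; it is the direction of the larger eigenvalue. For an open interval $\Phi\subset(0,\pi)$, let $\mathscr{G}(\Phi)$ be the open set of positive definite forms that have an axis in $\Phi$. We say that $Q$ {\it splits over} $\Phi$ if it is a finite combination, with positive coefficients, of at least three forms $R_\varphi$ with distinct $\varphi\in\Phi$.
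\begin{lemma}
\label{lem.forms}
Any three forms $R_\varphi$ with distinct $\varphi\in[0,\pi)$ are a basis in the space of symmetric forms. Furthermore,
\begin{enumerate}[{\bf i)}]
\item if the length of $\Phi$ is at most $\pi/2$, then $\mathscr{G}(\Phi)$ is a convex cone, which is mapped into itself by addition of $\mu R_\varphi$ with $\mu\geq0$, $\varphi\in\Phi$;
\item if the length of $\Phi$ exceeds $\pi/2$, then any $Q\in\mathscr{G}(\Phi)$ splits over $\Phi$;
\item if $Q$ is positive definite, $\theta\in[0,\pi/2)$, and $Q[\vec\nu;\vec\nu]>Q[\vec\tau;\vec\tau]\tan^2\theta$, then $Q$ splits over $(\theta,\pi-\theta)$.
\end{enumerate}
\end{lemma}
\pf
The linear map $Q\mapsto Q[\vec\tau;\vec\tau]-Q[\vec\nu;\vec\nu]+2\mathrm{i}\,Q[\vec\tau;\vec\nu]\in\mathbb{C}$ sends $\lambda\fI+\mu R_\varphi$ to $\mu e^{2\mathrm{i}\varphi}$. The first claim follows since $R_\varphi$ has trace $1$ and three points of a circle are not collinear. Claim i) follows since an open sector of opening at most $\pi$ is a convex cone.
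\par
In ii), $\Phi$ contains two disjoint pairs $\{\varphi,\varphi+\pi/2\}$, and $R_\varphi+R_{\varphi+\pi/2}=\fI$. So $\fI$ splits over $\Phi$, and so does $Q=\lambda\fI+\mu R_{\ax Q}$, where $\lambda>0$.
\par
In iii), the form $Q':=Q-\ve R_{\pi/2}$ satisfies the same hypotheses if $\ve>0$ is small. Let $q_{11},q_{12},q_{22}$ be its entries in the basis $\vec\tau,\vec\nu$. We put $\varphi:=\arctan\sqrt{q_{22}/q_{11}}\in(\theta,\pi/2)$ and $\varrho:=q_{12}/\sqrt{q_{11}q_{22}}\in(-1,1)$. Then
$Q=\ve R_{\pi/2}+\frac{q_{11}+q_{22}}{2}\big[(1+\varrho)R_\varphi+(1-\varrho)R_{\pi-\varphi}\big]$.
\epf
\begin{lemma}
\label{lem.clear}
Let $\|u_n\|_{C^1}\to0$ and $\sup_n\|u_n\|_{C^2}<\infty$. Then uniformly on $S$,
\begin{equation}
\label{expand}
\fI_n=\fI+o(1),\qquad\fII_n=\fII+u_n''+o(1).
\end{equation}
If, in addition, $S$ has clearance $d>0$ and $1-d\varkappa_{+,n}\geq c_0>0$ for all $n$, then $S_n$ has clearance $d$ for all large $n$.
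\end{lemma}
\pf
We have $X_n\to X$ in $C^1$, so $N_n\to N$ uniformly. The derivatives $\partial_i\partial_jX_n=\partial_i\partial_jX+(\partial_i\partial_ju_n)N+o(1)$ are bounded. Their inner products with $N_n$ give \eqref{expand}.
\par
Suppose that the last claim fails. Then along a subsequence there are parameter points $x_n\neq x_n'$ with
\begin{equation}
\label{viol}
\|X_n(x_n')-X_n(x_n)\|^2\leq2d\spr{X_n(x_n')-X_n(x_n)}{N_n(x_n)},
\end{equation}
and $x_n\to x$, $x_n'\to x'$. Passing to the limit and using \eqref{clear} for $S$, we get $x=x'$. Hence $x_n'=x_n+h_n$ with $h_n\to0$, and the segment $x_n+th_n$, $t\in[0,1]$, lies in the parameter domain. On it, $N_n-N_n(x_n)=o(1)$. By Taylor's formula and the boundedness of the second derivatives, the right-hand side of \eqref{viol} equals
$$
2d\int_0^1(1-t)\,\fII_n(x_n+th_n)[h_n;h_n]\,\dd t+o(\|h_n\|^2)\leq(1-c_0)\,\fI(x)[h_n;h_n]+o(\|h_n\|^2).
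$$
The left-hand side equals $\fI(x)[h_n;h_n]+o(\|h_n\|^2)$, which is a contradiction.
\epf
\begin{lemma}
\label{lem.c1}
If $u_n\to0$ uniformly and all $S_n$ have clearance $d>0$, then $u_n\to0$ in $C^1$ on compact subsets of $S\setminus\partial S$.
\end{lemma}
\pf
Let $\bs_n\to\bs\notin\partial S$ and $N_n(\bs_n)\to N_\infty$ along a subsequence. Inequality \eqref{clear} for $S_n$ gives $\|\bs'-\bs\|^2\geq2d\spr{\bs'-\bs}{N_\infty}$ for all $\bs'\in S$. Letting $\bs'\to\bs$ from all tangent directions, we see that $N_\infty$ is normal to $S$. Since $\spr{N_n}{N}>0$, we get $N_\infty=N(\bs)$. So $N_n\to N$ uniformly on compact subsets of $S\setminus\partial S$. It remains to use the identity $\spr{N_n}{V-u_n\mathscr{S}V}+\spr{N_n}{N}D_Vu_n=0$ for vectors $V$ tangent to $S$.
\epf
\begin{lemma}
\label{lem.weak}
Let $u_n\to0$ in $C^1$ on an open set $\mathscr{O}\subset S\setminus\partial S$. Then for any constant vectors $a,b\in\br^3$ and any smooth function $\eta$ with compact support in $\mathscr{O}$,
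$$
\int\eta\,\fII_n[\mathbf{Pr}_na;N_n\times b]\,\dd\sigma_n\to\int\eta\,\fII[\mathbf{Pr}\,a;N\times b]\,\dd\sigma,
$$
where $\dd\sigma_n$ and $\dd\sigma$ are the area forms.
\end{lemma}
\pf
The gradients of $\spr{a}{N}$ and $\spr{b}{X}$ are $-\mathscr{S}\mathbf{Pr}\,a$ and $\mathbf{Pr}\,b$. So for the orientation given by $N$,
$$
\dd\spr{a}{N}\wedge\dd\spr{b}{X}=-\spr{N}{(\mathscr{S}\mathbf{Pr}\,a)\times b}\dd\sigma=\fII[\mathbf{Pr}\,a;N\times b]\,\dd\sigma .
$$
The same is true for $S_n$. By Stokes' theorem, the $n$th integral equals $-\int\spr{a}{N_n}\,\dd\eta\wedge\dd\spr{b}{X_n}$, which involves only the first derivatives of $X_n$.
\epf

\section{Proof of Theorem~\ref{th.1}}
\label{sec.pr1}
The core of the proof is a fact about periodic functions. Let $P$ be a smooth field of positive definite symmetric matrices on $\bt$. Let $\xi_1,\ldots,\xi_m\in\bz^2\setminus\{0\}$ be pairwise non-parallel, and let $a_1,\ldots,a_m\geq0$ be smooth functions on $\bt$. We put
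$$
C:=\sum_ja_j\xi_j\xi_j^\top,\qquad A_j:=\supp a_j,\qquad A:=\bigcup_jA_j .
$$
Let $M>0$ be so large that $H:=MP-C$ is positive definite everywhere. We introduce the fields
\begin{equation}
\label{QQ}
\omega_j:=\xi_j+CH^{-1}\xi_j,\quad Q_0:=P-CH^{-1}C,\quad Q_j:=Q_0+\frac{\omega_j\omega_j^\top}{\spr{H^{-1}\xi_j}{\xi_j}},\quad Q_\ast:=(M+1)P+C,
\end{equation}
the convex sets $K_j(x):=\conv\{P(x),Q_0(x),Q_j(x),Q_\ast(x)\}$, $j=1,\ldots,m$, and the compact set
$$
\mathscr{K}:=\{(x,P(x)):x\in\bt\}\cup\bigcup_{j=1}^m\{(x,Q):x\in A_j,\ Q\in K_j(x)\}.
$$
Whereas $C$ mixes all directions $\xi_j$, each $K_j$ adds only one rank-one term to matrices that are nearly proportional to $P$ for large $M$.
\begin{proposition}
\label{prop.main}
For all large $n$, there is $v_n\in C^\infty(\bt)$ that vanishes outside the $2/n$-neighborhood of $A$ and is such that, as $n\to\infty$,
$$
\|v_n\|_{C^1}\to0,\qquad\max_{x\in\bt}\dist\big[\big(x,P(x)+C(x)+v_n''(x)\big),\mathscr{K}\big]\to0 .
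$$
\end{proposition}
We precede its proof by three lemmas. In them and in that proof, $n$ is a large integer, and the constants in $O(\cdot)$ depend only on $P,a_j,\xi_j,M$. Functions and sets on $\bt$ are lifted to $\br^2$.
\par
Let $\beta$ be the $1$-periodic function equal to $t(1-t)/2$ on $[0,1]$. Then $\beta\geq0$, $\beta(t)=(|t|-t^2)/2$ for $|t|\leq1$, and $\beta''=-1+\sum_{k\in\bz}\delta_k$. We put
$$
f(y):=\frac1{n^2}\sum_ja_j(y)\,\beta\big(n\spr{\xi_j}{y}\big).
$$
This function is periodic, $0\leq f=O(n^{-2})$, and by the Leibniz rule,
\begin{equation}
\label{semi}
f''\geq-C+O(1/n)
\end{equation}
in the sense of distributions. Its creases lie in the closed sets $\Gamma_j:=\{y\in A_j:n\spr{\xi_j}{y}\in\bz\}$. Let $J(y):=\{j:y\in\Gamma_j\}$. Near any point $y_0$,
\begin{equation}
\label{local}
f(y)=F(y)+\frac1{2n}\sum_{j\in J(y_0)}a_j(y)\,|\spr{\xi_j}{y-y_0}|,\qquad F''(y_0)=-C(y_0)+O(1/n),
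\end{equation}
where $F$ is smooth near $y_0$. We round the creases by putting
\begin{equation}
\label{envelope}
w(x):=\min_{y\in\br^2}\big[f(y)+c(x,y)\big],\qquad c(x,y):=\frac M2\spr{P(y)(x-y)}{x-y}.
\end{equation}
For $\|x-y\|\leq1$, the second derivatives of $c$ satisfy
\begin{equation}
\label{cost}
c_{xx},\ c_{yy},\ -c_{xy},\ -c_{yx}=MP(x)+O(\|x-y\|).
\end{equation}
\begin{lemma}
\label{lem.env}
The minimum in \eqref{envelope} is attained at a unique point $y(x)=x+O(1/n)$. The function $w$ is periodic and vanishes outside $A$, and $\|w\|_{C^1}=O(1/n)$. The maps $y(\cdot)$ and $\nabla w(x)=c_x(x,y(x))$ are Lipschitz with constants $O(1)$.
\end{lemma}
\pf
Periodicity and the inequalities $0\leq w\leq f$ are evident. A minimizer exists and obeys $c(x,y)\leq f(x)$, so $\|x-y\|=O(1/n)$. Since $H$ is positive definite, \eqref{semi} and \eqref{cost} provide $\varrho,\lambda>0$ independent of $x$ and $n$ such that $f+c(x,\cdot)$ is $\lambda$-strongly convex in the disc of radius $\varrho$ about $x$. This gives uniqueness.
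\par
Let $\|x-x'\|<\varrho/2$, $y:=y(x)$, and $y':=y(x')$. Adding the two inequalities of strong convexity at the minimizers, we get
$$
\lambda\|y-y'\|^2\leq c(x,y')-c(x,y)+c(x',y)-c(x',y')=O(\|x-x'\|\,\|y-y'\|).
$$
So $y(\cdot)$ is Lipschitz. Finally,
$c(x',y')-c(x,y')\leq w(x')-w(x)\leq c(x',y)-c(x,y)$. This yields $\nabla w(x)=c_x(x,y)=MP(y)(x-y)$ and the remaining claims.
\epf
For $J\subset\{1,\ldots,m\}$, we put $\Omega_J:=\{x:J(y(x))=J\}$. These Borel sets partition the plane.
\begin{lemma}
\label{lem.hess}
Almost everywhere on $\Omega_J$, the matrix $P+C+w''$ differs by $O(1/n)$ from $Q_0$ if $J=\emptyset$, from $Q_j$ if $J=\{j\}$, and from $Q_\ast$ if $J$ has two or more elements.
\end{lemma}
\pf
By the theorems of Lebesgue and Rademacher, it suffices to consider a density point $x_0\in\Omega_J$ at which the derivative $Y$ of $y(\cdot)$ exists. Let $y_0:=y(x_0)$, let $F$ be taken from \eqref{local}, and let $L$ be the orthogonal complement of $\{\xi_j:j\in J\}$.
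\par
For $x\in\Omega_J$ close to $x_0$ and $j\in J$, the integer $n\spr{\xi_j}{y(x)}$ equals $n\spr{\xi_j}{y_0}$. Thus $y(x)\in y_0+L$. Since $f=F$ on $y_0+L$ near $y_0$, the minimality of $y(x)$ implies that $\nabla F(y(x))+c_y(x,y(x))\perp L$.
\par
Both relations may be differentiated at the density point $x_0$. So the range of $Y$ lies in $L$, and the range of $(F''+c_{yy})Y+c_{yx}$ is orthogonal to $L$. By \eqref{local}, \eqref{cost}, and Lemma~\ref{lem.env}, the last matrix is $HY-MP+O(1/n)$, with all fields taken at $x_0$. Hence $Y=MGP+O(1/n)$, where $G$ maps a vector $p$ to the unique $q\in L$ with $Hq-p\perp L$. In the three cases of the lemma,
$$
G=H^{-1},\qquad G=H^{-1}-\frac{H^{-1}\xi_j\xi_j^\top H^{-1}}{\spr{H^{-1}\xi_j}{\xi_j}},\qquad G=0,
$$
respectively. Now $w''=c_{xx}+c_{xy}Y=MP-M^2PGP+O(1/n)$. Since $MP=H+C$, we have $C+MP-M^2PH^{-1}P=-CH^{-1}C$ and $MPH^{-1}\xi_j=\omega_j$. Substitution gives the matrices \eqref{QQ}.
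\epf
The next lemma says that rounded creases of different directions touch only at isolated points.
\begin{lemma}
\label{lem.fin}
The set $\mathscr{E}:=\bigcup_{i\neq j}\overline{\Omega_{\{i\}}}\cap\overline{\Omega_{\{j\}}}$ is finite in $\bt$ and is contained in $A$.
\end{lemma}
\pf
Let $x_0\in\overline{\Omega_{\{i\}}}\cap\overline{\Omega_{\{j\}}}$. Then $y_0:=y(x_0)$ lies in $\Gamma_i\cap\Gamma_j$, which is finite in $\bt$ because $\xi_i$ and $\xi_j$ are not parallel. Since $y(x)=x$ for $x\notin A$, we have $x_0\in A$. It remains to show that given $i,j,y_0$, there are finitely many possible $x_0$.
\par
Let $T_j$ be a unit vector orthogonal to $\xi_j$, and let $g(t):=f(y_0+tT_j)$. By \eqref{local}, $g$ is smooth on $[0,\ve)$ and on $(-\ve,0]$ for some $\ve>0$. We pick $x_k\in\Omega_{\{j\}}$ with $x_k\to x_0$. For large $k$, we have $y(x_k)=y_0+t_kT_j$ with $t_k\to0$. Here $t_k\neq0$ since $J(y_0)\neq\{j\}$. By minimality, $g'(t_k)+\spr{c_y(x_k,y(x_k))}{T_j}=0$, and so
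$$
-\spr{c_y(x_0,y_0)}{T_j}\in\{g'(0+),g'(0-)\}.
$$
The same argument applies to $i$. Thus the vector $c_y(x_0,y_0)$ has one of at most four values determined by $i,j,y_0$. By \eqref{cost}, the map $x\mapsto-c_y(x,y_0)$ is strictly monotone, hence injective, in a disc about $y_0$ whose radius does not depend on $n$. This disc contains $x_0$ by Lemma~\ref{lem.env}.
\epf
\noindent{\bf PROOF OF PROPOSITION~\ref{prop.main}.}
We call a convex set $K$ {\it suitable} for a point $x_0$ if either $K=\{P(x_0)\}$, or $K=K_j(x_0)$ for some $j$ with $\dist(x_0,A_j)=O(1/n)$. A suitable set contains $P(x_0)$, and $\{x_0\}\times K$ lies within $O(1/n)$ of $\mathscr{K}$. For a function $v\in C^{1,1}(\bt)$, we consider the following property of $x_0$:
\begin{itemize}
\item[$(\ast)$] there is a set $K$ suitable for $x_0$ such that $\dist(P+C+v'',K)=O(1/n)$ almost everywhere in some neighborhood of $x_0$.
\end{itemize}
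The neighborhood may depend on $n$; we always take its radius below $1/n$.
\par
The function $w$ has this property at any $x_0\notin\mathscr{E}$. If $x_0\notin A$, then $C$ and $w$ vanish near $x_0$, and we take $K=\{P(x_0)\}$. If $x_0\in A\setminus\mathscr{E}$, then $x_0\in\overline{\Omega_{\{j\}}}$ for at most one $j$. If such $j$ exists, $y(x_0)\in A_j$ and so $K_j(x_0)$ is suitable. Otherwise we choose any $j$ with $x_0\in A_j$. In both cases, a neighborhood of $x_0$ misses all $\Omega_{\{i\}}$ with $i\neq j$, and Lemma~\ref{lem.hess} gives $(\ast)$ with $K=K_j(x_0)$.
\par
Now we correct $w$ near the points $z\in\mathscr{E}$. Let
$$
h_z(x):=w(z)+\spr{\nabla w(z)}{x-z}-\tfrac12\spr{C(z)(x-z)}{x-z}-w(x).
$$
By Lemma~\ref{lem.env}, $h_z=O(\|x-z\|^2)$ and $\nabla h_z=O(\|x-z\|)$. We fix, once and for all, a smooth $\zeta:\br\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$, and put $\zeta_z(x):=\zeta(\delta\ln\|x-z\|)$. Here $\delta\in(0,1/n)$ is so small that the closed discs of radius $e^{-1/\delta}<1/n$ about the points of $\mathscr{E}$ are disjoint, which is possible by Lemma~\ref{lem.fin}. We have $\nabla\zeta_z=O(\delta/\|x-z\|)$ and $\zeta_z''=O(\delta/\|x-z\|^2)$. Hence the function $\widetilde w:=w+\sum_z\zeta_zh_z$ is of class $C^{1,1}$, $\|\widetilde w\|_{C^1}=O(1/n)$, and almost everywhere near the disc about $z$,
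$$
P+C+\widetilde w''=(1-\zeta_z)(P+C+w'')+\zeta_zP+O(1/n).
$$
A set suitable for $x_0$ is convex and contains $P(x_0)$. So $\widetilde w$ inherits $(\ast)$ at all $x_0\notin\mathscr{E}$. At $z\in\mathscr{E}$, it has this property with $K=\{P(z)\}$ since $\zeta_z=1$ near $z$.
\par
Thus the neighborhoods from $(\ast)$ for $\widetilde w$ cover $\bt$. Let $v_n$ be the convolution of $\widetilde w$ with a smooth probability density supported in a disc about $0$. We take the radius of this disc below $1/n$ and so small that any disc of this radius lies in one of the neighborhoods. Then $P+C+v_n''$ differs by $O(1/n)$ from an average of $P+C+\widetilde w''$ over such a disc. Since the distance to a convex set is a convex function, this average lies within $O(1/n)$ of the respective set $K$. So $v_n$ has all the required properties.
\epf
We return to the tunnel and suppose that $d>0$. The form
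$$
\fW:=\fI-d\,\fII
$$
is positive definite, with the eigenvalues $1-d\varkappa_\pm$. The larger of them corresponds to $E_-$. Hence with $\Phi_{\bs}:=(\theta(\bs),\pi-\theta(\bs))$,
\begin{equation}
\label{good}
\vartheta(\bs)>\theta(\bs)\iff\fW(\bs)\in\mathscr{G}(\Phi_{\bs}).
\end{equation}
In particular, the set $Z$ from Theorem~\ref{th.1} is compact.
\begin{lemma}
\label{lem.dec}
Under the hypotheses of Theorem~{\rm\ref{th.1}} with $d>0$, the data $P,\xi_j,a_j$ on $\bt$ can be chosen so that $A\cap S\subset U$, $\fW=P+C$ on $S$, and for all $\bs\in S$,
\begin{enumerate}[{\bf i)}]
\item $P(\bs)\in\mathscr{G}(\Phi_{\bs})$;
\item if $\bs\in A_j$, the axis $\psi_j(\bs)$ of the form $\xi_j\xi_j^\top$ at $\bs$ lies in $\Phi_{\bs}$, and $|\psi_j(\bs)-\ax P(\bs)|<\pi/2$.
\end{enumerate}
\end{lemma}
\pf
On $Z$, we have $\vartheta\leq\theta<\Theta_d$, so the first case in \eqref{Theta} holds there. After shrinking $U$, we may therefore assume that
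\begin{equation}
\label{onU}
\theta<\pi/4\quad\text{and}\quad\fW[\vec\nu;\vec\nu]>\fW[\vec\tau;\vec\tau]\tan^2\theta\qquad\text{on }U.
\end{equation}
We pick a smooth $\chi:\bt\to[0,1]$ such that $\chi=1$ near $Z$ and $S_\chi:=S\cap\supp\chi\subset U$. We extend $\fW$ and $P_0:=\fI+R_{\pi/2}$ to smooth positive definite fields on $\bt$. For $\ve>0$ to be chosen below, let
$$
P:=(1-\chi)\fW+\ve\chi P_0,\qquad\text{so that}\quad\fW-P=\chi\,(\fW-\ve P_0).
$$
Where $\chi=1$, we have $\ax P=\pi/2$. On $S\setminus Z$, the axis of $P$ lies between $\ax\fW$ and $\pi/2$ by \eqref{good} and i) of Lemma~\ref{lem.forms}. This proves i) for any $\ve$.
\par
We call an angle $\psi$ {\it admissible} at $\bs\in S$ if $\psi\in\Phi_{\bs}$ and, in addition, either $\chi=1$ near $\bs$, or $\bs\notin Z$ and $|\psi-\ax\fW(\bs)|<\pi/2$. This is an open condition on $(\bs,\psi)$ that does not involve $\ve$. Since $|\psi-\pi/2|<\pi/2$, it implies that $|\psi-\ax P(\bs)|<\pi/2$.
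\par
At any $\bs\in S_\chi$, the form $\fW(\bs)$ splits over an interval of admissible angles. For $\bs\in Z$, this follows from \eqref{onU} and iii) of Lemma~\ref{lem.forms}. For $\bs\notin Z$, we put $\varphi:=\ax\fW(\bs)$ and $\Phi:=\Phi_{\bs}\cap(\varphi-\pi/2,\varphi+\pi/2)$. Either $\Phi=\Phi_{\bs}$, or one end of $\Phi$ is at distance $\pi/2$ from its interior point $\varphi$. By \eqref{onU}, $\Phi$ is longer than $\pi/2$ in both cases, and ii) of Lemma~\ref{lem.forms} applies.
\par
In coordinates, this splitting reads $\fW(\bs)=\sum_ib_i\xi_i\xi_i^\top$ with $b_i>0$ and $\xi_i\in\br^2$. The first three matrices $\xi_i\xi_i^\top$ are a basis. So the decomposition survives small changes of the left-hand side and of the $\xi_i$: we keep the other coefficients and solve for the first three. We first make the $\xi_i$ rational and, by rescaling, integer. We then obtain $\ve_{\bs}>0$ and a neighborhood $\mathscr{O}_{\bs}\subset\bt$ of $\bs$ on which $\fW-\ve P_0=\sum_ib_i(x)\xi_i\xi_i^\top$ with smooth $b_i>0$ whenever $\ve\leq\ve_{\bs}$. After shrinking $\mathscr{O}_{\bs}$, the axes of all $\xi_i\xi_i^\top$ are admissible throughout $\mathscr{O}_{\bs}\cap S$.
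\par
We cover $S_\chi$ by finitely many sets $\mathscr{O}_{\bs}$ and let $\ve$ be the least of the respective $\ve_{\bs}$. We take smooth functions $\rho_{\bs}\geq0$ with compact supports in these sets whose sum is $1$ on $S_\chi$. It remains to multiply the decompositions by $\chi\rho_{\bs}$, add them, and merge the terms with parallel vectors $\xi_i$.
\epf
\noindent{\bf PROOF OF THEOREM~\ref{th.1}.}
If $Z=\emptyset$, we take $u_n=0$. The case $d=0$ reduces to $d>0$. Indeed, $\Theta_{d'}\to\pi/4$ as $d'\to0+$ uniformly on the compact set $\{k_\tau\leq k_\nu\}$, and $\Theta_{d'}$ does not depend on $d'$ elsewhere. So the hypotheses hold with a small $d'>0$, and the conclusion for $d'$ implies that for $0$.
\par
Let $d>0$, and let $P,\xi_j,a_j$ be given by Lemma~\ref{lem.dec}. By compactness, there is $\gamma>0$ with the following property. For any $j$ and $\bs\in A_j\cap S$, the open $\gamma$-neighborhood $\Phi$ of the segment with the ends $\psi_j(\bs)$ and $\ax P(\bs)$ lies in $\Phi_{\bs}$ and is shorter than $\pi/2$. As $M\to\infty$, we have $H^{-1}\to0$, and so by \eqref{QQ},
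$$
Q_0\to P,\qquad Q_\ast/M\to P,\qquad\omega_j\to\xi_j
$$
uniformly. We fix $M$ so large that for all such $j$ and $\bs$, the forms $Q_0(\bs),Q_\ast(\bs)$ lie in $\mathscr{G}(\Phi)$ and the axis of $\omega_j\omega_j^\top$ lies in $\Phi$. By i) of Lemma~\ref{lem.forms}, first $Q_j(\bs)\in\mathscr{G}(\Phi)$ and then $K_j(\bs)\subset\mathscr{G}(\Phi)$. Together with i) of Lemma~\ref{lem.dec}, this gives
\begin{equation}
\label{inclusion}
Q\in\mathscr{G}(\Phi_{\bs})\qquad\text{for all }(\bs,Q)\in\mathscr{K}_S:=\{(x,Q)\in\mathscr{K}:x\in S\}.
\end{equation}
\par
We take $v_n$ from Proposition~\ref{prop.main} and put $u_n:=-v_n/d$ on $S$. The set $\mathscr{K}$ is bounded, and the compact sets $A$ and $S\setminus U$ are disjoint. So for large $n$, the $u_n$ are reliefs that satisfy i). By \eqref{expand},
$$
\fI_n=\fI+o(1),\qquad\fW_n:=\fI_n-d\,\fII_n=P+C+v_n''+o(1).
$$
Hence the pairs $(\bs,\fW_n(\bs))$ approach $\mathscr{K}$ uniformly in $\bs\in S$. By compactness, they also approach $\mathscr{K}_S$ uniformly.
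\par
By \eqref{inclusion}, on the compact set $\mathscr{K}_S$ three quantities have a positive lower bound: the smaller eigenvalue of $Q$ relative to $\fI$, the gap between the eigenvalues, and the excess over $\theta(\bs)$ of the angle between the axis of $Q$ and the meridian. They depend continuously on the point, the form, and the metric. In the parameter domain, $S_n$ and $S$ have the same meridians. So the three quantities for $\fW_n$ relative to $\fI_n$ are uniformly separated from zero for large $n$. They are $1-d\varkappa_{+,n}$, $d(\varkappa_{+,n}-\varkappa_{-,n})$, and $\vartheta_n-\theta$, which proves iii). Finally, ii) follows from iii), \eqref{euler}, and Lemma~\ref{lem.clear} after finitely many $n$ are discarded.
\epf

\section{Proof of Theorem~\ref{th.2}}
\label{sec.pr2}
The functions $\theta$ and $\Theta_d$ are continuous on the open set of non-umbilic points. So it suffices to consider a non-umbilic point $\bs_0\notin\partial S$ and to show that $\theta_0\leq\Theta_d(\bs_0)$ whenever $0<\theta_0<\theta(\bs_0)$. By Lemma~\ref{lem.c1} or by the hypothesis, $u_n\to0$ in $C^1$ near $\bs_0$. In this section, the vectors $\vec e(\varphi)$ are taken at $\bs_0$ and are regarded as constant vectors of $\br^3$.
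\par
Given $\varphi_1,\varphi_2\in[\pi/2-\theta_0,\pi/2+\theta_0]$, we put
$$
a:=\vec e(\varphi_1),\qquad b:=\vec e(\varphi_2-\pi/2),\qquad V_n:=\mathbf{Pr}_na,\qquad V_n':=N_n\times b .
$$
As $\bs\to\bs_0$ and $n\to\infty$, we have $V_n(\bs)\to\vec e(\varphi_1)$ and $V_n'(\bs)\to\vec e(\varphi_2)$, and the frame $\vec\tau_n(\bs),\vec\nu_n(\bs)$ tends to $\vec\tau(\bs_0),\vec\nu(\bs_0)$. We fix $\theta_1\in(\theta_0,\theta(\bs_0))$. Near $\bs_0$, we have $\vartheta_n\geq\theta_1$. So with a proper sign, $E_{-,n}=\vec\tau_n\cos\varphi+\vec\nu_n\sin\varphi$ for some $\varphi\in[\theta_1,\pi-\theta_1]$. For such $\varphi$,
$$
\cos(\varphi-\varphi_i)\geq\sin(\theta_1-\theta_0)>0,\qquad i=1,2 .
$$
Hence $\spr{E_{-,n}}{V_n}>0$ and $\spr{E_{-,n}}{V_n'}>0$ in a fixed neighborhood $\mathscr{O}$ of $\bs_0$ for all large $n$. It follows that in $\mathscr{O}$,
\begin{equation}
\label{key}
\fII_n[V_n;V_n']=\varkappa_{+,n}\spr{V_n}{V_n'}-(\varkappa_{+,n}-\varkappa_{-,n})\spr{E_{-,n}}{V_n}\spr{E_{-,n}}{V_n'}\leq\varkappa_{+,n}\spr{V_n}{V_n'}.
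\end{equation}
\par
{\bf The case $\theta_0<\pi/4$.} If $d=0$ or $k_\tau(\bs_0)>k_\nu(\bs_0)$, then $\Theta_d(\bs_0)\geq\pi/4$ and there is nothing to prove. Otherwise we take $\varphi_1:=\pi/2-\theta_0$ and $\varphi_2:=\pi/2+\theta_0$. Since $\spr{\vec e(\varphi_1)}{\vec e(\varphi_2)}=\cos2\theta_0>0$, we may assume that $\spr{V_n}{V_n'}>0$ in $\mathscr{O}$. Then \eqref{key} and the inequality $d\varkappa_{+,n}<1$ give $d\,\fII_n[V_n;V_n']\leq\spr{V_n}{V_n'}$. We integrate this against an arbitrary smooth $\eta\geq0$ with compact support in $\mathscr{O}$ and apply Lemma~\ref{lem.weak}. By continuity, the limit inequality holds pointwise in $\mathscr{O}$. At $\bs_0$, it reads
$$
0\leq(\fI-d\,\fII)[\vec e(\varphi_1);\vec e(\varphi_2)]=(1-dk_\nu)\cos^2\theta_0-(1-dk_\tau)\sin^2\theta_0,
$$
which means that $\theta_0\leq\Theta_d(\bs_0)$.
\par
{\bf The case $\theta_0\geq\pi/4$.} Now we may take any $\varphi_1\in[\pi/2-\theta_0,\theta_0]$ and $\varphi_2:=\varphi_1+\pi/2$. Then $a=b$, so $\spr{V_n}{V_n'}\equiv0$, and \eqref{key} gives $\fII_n[V_n;V_n']\leq0$. By Lemma~\ref{lem.weak}, $\fII[\vec e(\varphi_1);\vec e(\varphi_2)]\leq0$ at $\bs_0$. We write $E_-(\bs_0)=\pm\vec e(\psi)$ with $\psi\in[0,\pi)$. Since $\bs_0$ is not umbilic, the last inequality means that $\sin2(\psi-\varphi_1)\geq0$. The choices $\varphi_1=\theta_0$ and $\varphi_1=\pi/2-\theta_0$ yield
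$$
\psi\in[\theta_0,\theta_0+\pi/2]\cap[\pi/2-\theta_0,\pi-\theta_0]=[\theta_0,\pi-\theta_0].
$$
Thus $\vartheta(\bs_0)\geq\theta_0\geq\pi/4$. By \eqref{euler} and \eqref{Theta}, $\Theta_d(\bs_0)=\vartheta(\bs_0)\geq\theta_0$.
\epf

\end{document}
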